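# The Price of Memory for Discounted Values in Markov Reward Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted values of an $S$-state Markov reward process can be estimated from one sample path with $O(1)$ words of memory by the loop estimator, with $O(S)$ words by temporal difference methods, or with $O(S^2)$ words by fitting a model. We study how much accuracy must be given up for a smaller memory. We construct an estimator that uses $O(k)$ words and matches the model-based variance on every irreducible process, up to a factor $O((S/k)^2)$ and a lower-order term. We then show that this quadratic law is optimal. For the difference of two state values, every estimator with $m$ bits loses a factor $\Omega((S/m)^2)$ on some process. For a single state value, every estimator with polylogarithmic memory loses a factor $S^2/\mathrm{polylog}(S)$, and a bounded loss requires $\Omega(S)$ bits. The lower bounds are unconditional, and they hold for every sample path length beyond a fixed polynomial in $S$.

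## 1 Introduction

Model-free methods in reinforcement learning are attractive because they use little memory, and it is natural to ask what this saving costs in samples. The simplest setting for the question is policy evaluation. We observe one sample path of an unknown Markov reward process (MRP). We want either the discounted value of a state or the difference between the values of two states, which is the kind of comparison that policy improvement makes.

Dai and Walter (2021) showed that very little memory is needed for consistency. Their *loop estimator* cuts the path at the visits to the target state, keeps $O(1)$ numbers, and converges at a $T^{-1/2}$ rate over $T$ steps. In their experiments it was competitive with the model-based estimator, which keeps $O(S^2)$ numbers. This leaves a basic question: can a small-memory estimator be as accurate as the model-based one on every MRP, and if not, how close can it come?

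We show that the worst-case price of memory is quadratic. To first order, the model-based estimator weights a transition $x\to y$ using two numbers, the discounted occupancy of $x$ and the value of $y$. An estimator that holds these numbers for $k$ states can use a fraction $(k/S)^2$ of the transitions. We turn this observation into an algorithm for all irreducible MRPs, and we prove that no other use of the memory does substantially better.

Our contributions are as follows.

- We introduce the *tiled loop estimator*. With $O(k)$ words, its squared error is within $O((S/k)^2)$ of the model-based one, up to a lower-order term (Theorem 4.1).
- For value differences, we prove a matching lower bound at every memory size (Theorem 4.2).
- For a single value, we prove matching lower bounds at polylogarithmic memory and at linear memory, up to logarithmic factors (Theorem 4.3). Between these two regimes our single-value bounds do not match.

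Section 3 fixes the setting and Section 4 states the results. Complete proofs are in Appendix A.

## 2 Related works

The variance of the model-based estimator was studied by Mannor et al. (2007). Grünewälder and Obermayer (2011), Cheikhi and Russo (2023), and Cheng and Weare (2024) show that it can be far below that of Monte Carlo estimators. These works compare particular estimators and do not rule out better ones with small memory.

With memory linear in the number of states or features, variance-reduced temporal difference methods have instance-optimal guarantees (Khamaru et al. 2021; Li, Lan, and Pananjady 2023). Minimax-optimal control is also possible with memory linear in the size of the value table (Zurek and Chen 2026). Our subject is memory below the size of that table. We know of no earlier tradeoff between memory and the instance-dependent variance in this range.

Memory–sample lower bounds are known for parity learning (Raz 2016), correlation detection (Dagan and Shamir 2018), and regression (Sharan, Sidford, and Valiant 2019). Closest to our constructions are the streams of planted sparse constraints studied by Kapralov, Khanna, and Sudan (2015) and Garg, Kothari, and Raz (2020). There, a planted stream is compared with a uniform one. In our problem both hypotheses contain the hidden structure, and the path is long enough to learn any part of it many times over.

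We borrow several tools. The correction in our estimator is the doubly robust one of Kallus and Uehara (2022). Rounding on a randomly shifted grid to make recomputation repeatable is due to Saks and Zhou (1999). Bounding the Fisher information of a short message through the tails of the score follows Barnes, Han, and Özgür (2020). The series in Appendix A.5 is summed in the manner of Khas'minskii's lemma.

## 3 Preliminaries

### 3.1 Markov reward processes and discounted values

An MRP $(X_t,R_t)_{t\ge0}$ has $S$ states and an irreducible transition matrix $P$. Given $X_t$, the reward $R_t\in[0,1]$ is drawn independently of everything else, with mean $\bar r(X_t)$. Let $\pi$ be the stationary distribution. Let $\tau$ be the maximum, over pairs $x,y$, of the expected first positive time at which the chain started at $y$ visits $x$. Then $\pi(x)\ge1/\tau$.

Fix $\gamma\in(0,1)$ and write $H=1/(1-\gamma)$. The value vector is $v=(I-\gamma P)^{-1}\bar r$. The target is
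$$\psi=\mu^\top v,$$
where $\mu=e_s$ for a *single value* and $\mu=e_s-e_{s'}$ for a *value difference*. The letters $c,C$ denote positive constants that depend at most on $\gamma$ and may change from line to line.

### 3.2 The model-based variance

Let $g^\top=\mu^\top(I-\gamma P)^{-1}$ be the discounted occupancy. For every vector $\tilde v$,
$$\psi=\mu^\top\tilde v+\sum_x g(x)\,\mathbb E_x\big[R_0+\gamma\tilde v(X_1)-\tilde v(x)\big].\tag{1}$$
Indeed,  the expectation is the $x$-th entry of $(I-\gamma P)(v-\tilde v)$.

**Definition 3.1 (Model-based variance).** With $\sigma^2(x)=\mathrm{Var}_x(R_0+\gamma v(X_1))$, let
$$V=\sum_x\frac{g(x)^2\sigma^2(x)}{\pi(x)}.$$

Applying (1) to the empirical model with $\tilde v=v$ gives the standard fact that the model-based estimator satisfies $\sqrt T(\hat\psi_{\rm MB}-\psi)\Rightarrow\mathcal N(0,V)$. Our benchmark is therefore $\sqrt{V/T}$.

### 3.3 Problem statement

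**Definition 3.2 ($m$-bit estimator).** An $m$-bit estimator has at most $2^m$ memory states. At step $t$ it draws its next memory state by an arbitrary randomized rule, which may depend on $t$, the current memory state, and $(X_t,R_t,X_{t+1})$. Its output is a function of the memory state after $T$ steps. It is told the state space, $\gamma$, $\mu$, and $T$.

Computation is unrestricted. A *word* is $O(\log T)$ bits.

### 3.4 Loops

The segments between successive visits to a state $x$ are independent and identically distributed. Over the completed segments, let $\hat\beta$ be the average discounted reward and $\hat\alpha$ the average of $\gamma^{\text{length}}$. The loop estimator of $v(x)$ is $\hat\beta/(1-\hat\alpha)$. Writing $\alpha,\beta$ for the corresponding expectations, Dai and Walter (2021) show that $v(x)=\beta+\alpha v(x)$ and hence
$$\Big|\frac{\hat\beta}{1-\hat\alpha}-v(x)\Big|\le H|\hat\beta-\beta|+H^2|\hat\alpha-\alpha|.\tag{2}$$

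The number $g(x)$ is the target $\psi$ for the artificial reward $\mathbb 1[X_t=x]$. So it too can be estimated by loop estimators in $O(1)$ words.

## 4 Main results

### 4.1 Tiled loop estimator

We evaluate the sum in (1) one block of transitions at a time. Identity (1) needs the same $\tilde v$ in every block, although we cannot store $\tilde v$. We therefore re-estimate its entries when needed, and round them so that the answer is the same each time.

**Algorithm 1 (Tiled loop estimator with tile size $k$).**

1. Partition the states into $K=\lceil S/k\rceil$ tiles of at most $k$ consecutive labels. Set $T'=\lfloor T/(2K^2)\rfloor$ and $\Delta=T^{-1/3}$.
2. Draw one uniform offset $U\in[0,\Delta)$. All rounding is downward to the grid $U+\Delta\mathbb Z$.
3. For each ordered pair of tiles $(I,J)$, do the following.
   - *Pilot, $T'$ steps.* Use loop estimators to estimate $v$ on $I\cup J\cup\operatorname{supp}\mu$ and $g$ on $I$. Round the estimates to obtain $\tilde v$ and $\tilde g$. For $x\in I$, let $n_x$ be a quarter of the number of visits to $x$, rounded down.
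   - *Correction, $T'$ steps.* For each $x\in I$, average
   $$\big(R_t+\gamma\tilde v(X_{t+1})-\tilde v(x)\big)\,\mathbb 1[X_{t+1}\in J]$$
   over the first $n_x$ visits to $x$. Add $\tilde g(x)$ times this average to a running total.
4. Return $\mu^\top\tilde v$ plus the total. Return $0$ if any required quantity was undefined.

### 4.2 Rate of convergence

**Theorem 4.1 (Upper bound).** Let $1\le k\le S$, $\delta\in(0,1/2)$, and $T\ge(2SH\tau/\delta)^C$. Algorithm 1 uses $O(k)$ words. For either kind of target and any initial state, with probability at least $1-\delta$,
$$|\hat\psi-\psi|\le C\,\frac Sk\sqrt{\frac V{\delta T}}+4S\,T^{-2/3}.$$

The algorithm does not need to know $\tau$, which enters only through the burn-in.

**Remark 4.1.** Already for $k=1$, the variance inflation is bounded in terms of $S$ alone. The plain loop estimator has no such guarantee. On the five-state chain of Appendix A.4 with $N=1$ and $\eta\to0$, it sees about $\eta T/3$ loops whose returns have variance of order $\eta$. Its asymptotic variance is then of constant order, while $V=O(\eta)$.

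### 4.3 Lower bounds

In both theorems, $S$ is sufficiently large in terms of $\gamma$, $1\le m\le S/8$, and $T\ge S^{13}$.

**Theorem 4.2 (Value differences).** For every $m$-bit estimator of $v(s)-v(s')$, there is an MRP with at most $S$ states on which, with probability at least $3/8$,
$$|\hat\psi-\psi|^2\ge c\,\frac{S^2}{m^2}\cdot\frac VT.$$

**Theorem 4.3 (Single values).** For every $m$-bit estimator of $v(s)$, there is an MRP with at most $S$ states on which, with probability at least $3/8$,
$$|\hat\psi-\psi|^2\ge c\max\left\{\frac{S^2}{(m+\log S)^5},\ \sqrt{\frac Sm}\right\}\frac VT.$$

For Theorem 4.2 we hide one sign pattern in $g$ and another in $v$. Both are learned so slowly that storing a transition to interpret it later is of little use. The reward noise that makes $v$ slow to learn cancels in the difference, so it does not inflate $V$.

For a single value we have $g\ge0$, and this cancellation is unavailable. To obtain the factor $S^2$, we instead make the value depend on very rare transitions between two hidden sets $A$ and $B$. The common transitions then carry information about $A$ and $B$. The next lemma shows that a small memory cannot exploit it.

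Let $\mathcal X,\mathcal Y$ be two copies of $[N]\times[q]$, each of size $d=Nq$. Form $A\subset\mathcal X$ and $B\subset\mathcal Y$ by choosing one uniform element from each group $\{i\}\times[q]$, all independently. Let $f_A$ equal $1$ on $A$ and $-1/(q-1)$ elsewhere. Define $f_B$ likewise, and put
$$\chi(x,y)=f_A(x)f_B(y).$$
For $\lambda\in[0,1]$, the function $1-\lambda\chi$ is a density with respect to the uniform law on pairs. Its marginals are uniform, and at $\lambda=1$ it vanishes on $A\times B$.

**Lemma 4.4 (Hidden rectangles).** There are absolute constants $C_1,c_1>0$ with the following property. Suppose
$$p\ge m+7\log d+2,\qquad q\ge C_1p,\qquad 1\le\ell\le \frac{c_1d^2}{p^2q}.$$
Fix a randomized program with $2^m$ states that reads $\ell$ independent pairs of density $1-\lambda\chi$. Let $Q_\lambda(u,\cdot)$ be the law of its final state when it starts at $u$. With probability at least $1-1/\ell$ over $(A,B)$,
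$$\|\partial_\lambda Q_\lambda(u,\cdot)\|_1\le1\quad\text{for all }u\text{ and all }\lambda\in[0,1].$$

The trivial bound is of order $\ell$. Because the lemma holds for all $u$ at once, the starting state may contain arbitrary information about $(A,B)$.

### 4.4 The price of memory

All the hard MRPs have $\tau\le S^6$ and $V\ge S^{-13}$. Consider the MRPs with at most $S$ states that satisfy these two bounds. Let $\Lambda(m)$ be the infimum of the factors $\Lambda$ for which some $m$-bit estimator achieves $|\hat\psi-\psi|^2\le\Lambda V/T$ with probability $2/3$ on each of them.

For $T\ge S^C$, the last term in Theorem 4.1 is at most $\sqrt{V/T}$ on this class. The three theorems thus give the following.

**Corollary 4.5.** Let $T\ge S^C$ be polynomial in $S$, and let $C\log T\le m\le S/8$. Up to factors polylogarithmic in $S$:

1. For value differences, $\Lambda(m)$ equals $(S/m)^2$.
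2. For single values and $m=\mathrm{polylog}(S)$, $\Lambda(m)$ equals $S^2$.

For either target, a bounded price requires $\Omega(S)$ bits and is achieved with $O(S\log S)$ bits.

## 5 Discussions

On long paths, the three memory sizes compared by Dai and Walter play different roles. Going from $O(S)$ to $O(S^2)$ words improves the variance by at most a constant factor. Going from $O(S)$ to $O(1)$ words costs a factor of about $S^2$ in the worst case, whatever the estimator. Loop estimators, used as subroutines, attain both extremes.

Two questions remain. We expect the law $(S/m)^2$ to hold for single values at intermediate memory sizes, but Lemma 4.4 loses powers of $m$ and does not prove this. We have also not optimized the polynomial burn-in times, so our results do not describe short paths.

## A Detailed proofs

### A.1 Proof of Theorem 4.1

Only $O(k)$ numbers are held at any time. Arithmetic to precision $T^{-C}$ takes $O(\log T)$ bits per number and adds at most $1/T$ to the errors below.

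**Visit counts.** Fix $x$, and let $h(y)\in[0,\tau]$ be the expected hitting time of $x$ from $y$, with $h(x)=0$. Then $Ph-h=\mathbb 1_x/\pi(x)-1$. Over any stretch of $T'$ steps, the quantity
$$\frac{\text{number of visits to }x}{\pi(x)}-T'$$
is therefore within $\tau$ of a martingale with increments at most $\tau$.

By Azuma's inequality and a union bound, with probability at least $1-\delta/4$, every pilot and every correction stretch visits every $x$ between $\pi(x)T'/2$ and $2\pi(x)T'$ times. On this event,
$$\pi(x)T'/16\le n_x\le\pi(x)T'/2,$$
so every average is completed.

**Repeatability.** Apply Hoeffding's inequality in (2), with a union bound over the estimators and the possible numbers of loops. Outside a further event of probability $\delta/4$, all pilot errors are at most
$$\varepsilon=CH^2\sqrt{\tau\log T/T'}.$$
The probability that one of the $2S$ numbers $v(x),g(x)$ lies within $\varepsilon$ of the grid is at most $4S\varepsilon/\Delta\le\delta/4$. Outside these events, every pilot returns the roundings of the true $v$ and $g$. Call these roundings $\tilde v,\tilde g$. They depend only on $U$ and have entrywise error at most $\Delta$.

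**Bias and variance.** Generate each correction stretch from fresh independent lists of reward–successor pairs, one infinite list per state. Define an ideal estimator that uses the true roundings and the first $\max\{n_x,\lceil\pi(x)T'/16\rceil\}$ entries of each list. It agrees with Algorithm 1 outside the events above.

Condition on $U$ and write $\tilde\delta=R_0+\gamma\tilde v(X_1)-\tilde v(X_0)$. The Bellman equation gives
$$|\mathbb E_x\tilde\delta|\le2\Delta,\qquad(\mathbb E_x\tilde\delta^2)^{1/2}\le\sigma(x)+2\Delta.$$
By (1), the bias of the ideal estimator is
$$\Big|\sum_x(\tilde g(x)-g(x))\,\mathbb E_x\tilde\delta\Big|\le2S\Delta^2.$$

Its centered averages are uncorrelated, because each sample size is fixed before its list is read. Also $\sum_J\mathrm{Var}_x(\tilde\delta\,\mathbb 1[X_1\in J])\le\mathbb E_x\tilde\delta^2$. Since $|g|\le2H$ and $\sigma\le H$, its standard deviation is at most
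$$\Big(\frac{16}{T'}\sum_x\frac{\tilde g(x)^2\,\mathbb E_x\tilde\delta^2}{\pi(x)}\Big)^{1/2}\le\frac{CK}{\sqrt T}\big(\sqrt V+H\Delta\sqrt{S\tau}\big).$$
Apply Chebyshev's inequality with failure probability $\delta/4$. The contribution of $H\Delta\sqrt{S\tau}$ scales as $T^{-5/6}$, so it is at most $T^{-2/3}$ under the assumption on $T$. ∎

### A.2 Tools for the lower bounds

Each hard MRP starts at a state $o$ and returns to it after a fixed number of steps. We round $T$ up to a whole number of loops.

Each proof ends with the two-point argument. Suppose the laws of the final memory state under two hypotheses are within $1/4$ in total variation, and their targets differ by $G$. Then, under one hypothesis, the error is at least $G/2$ with probability at least $3/8$. If that hypothesis is a mixture of MRPs with a common target, the same holds for one of them.

**Lemma A.1 (Windows).** Let $\omega$ have the same law under $\mathbb P_0$ and $\mathbb P_\theta$. Given $\omega$, suppose the stream splits into consecutive independent windows. Suppose each window has likelihood ratio $\prod_t(1+\theta\xi_t)$, with at most $\ell$ factors, $|\xi_t|\le1$, and $0\le\theta\ell\le1/4$. Let $M_i$ be the memory state after window $i$, and let
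$$F_i=\mathbb E_0\Big[\sum_{t\in\text{window }i}\xi_t\ \Big|\ \omega,M_{i-1},M_i\Big].$$
Then the laws of the final memory state satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le C\,\mathbb E_0\sum_i(\theta^2F_i^2+\theta^4\ell^4).$$

*Proof.* Given $(\omega,M_{i-1})$, the likelihood ratio of $M_i$ is the conditional expectation of the likelihood ratio of the window. It equals $1+z$, where $z=\theta F_i+O(\theta^2\ell^2)$, $|z|\le1/2$, and $z$ has conditional mean zero. Use $-\log(1+z)\le-z+z^2$, the chain rule, and data processing. ∎

**Lemma A.2 (Quadratic forms).** Let $a,b$ be independent uniform sign vectors. Let $(\Gamma_u)$ be a fixed family of at most $2^m$ matrices with $0\preceq\Gamma_u\preceq I$ and $\operatorname{tr}\Gamma_u\le Cm$. In the respective dimensions,
$$\mathbb E\max_u b^\top\Gamma_ub\le Cm,\qquad\mathbb E\max_u(a\otimes b)^\top\Gamma_u(a\otimes b)\le Cm^2.$$

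*Proof.* We use Talagrand's convex concentration inequality (Ledoux 2001) in the following form. A seminorm $f$ with Euclidean Lipschitz constant $L$ satisfies $\|f(b)\|_{L^r}\le\mathbb Ef(b)+CL\sqrt r$.

Take $r=2m$ and fix $\Gamma=\Gamma_u$. In the first case, the $L^r$ norm of $\|\Gamma^{1/2}b\|$ is at most $C\sqrt m$.

In the second case, let $L_b$ be the linear map $a\mapsto\Gamma^{1/2}(a\otimes b)$. Both $\|L_b\|_F$ and $\|L_b\|_{\rm op}$ have mean at most $\sqrt{\operatorname{tr}\Gamma}$. Their Lipschitz constants in $b$ are at most $\sqrt{\operatorname{tr}\Gamma}$ and $1$, respectively. Their $L^r$ norms are therefore at most $Cm$ and $C\sqrt m$.

For fixed $b$, the $L^r$ norm of $\|L_ba\|$ is at most $\|L_b\|_F+C\sqrt r\,\|L_b\|_{\rm op}$. Its joint $L^r$ norm is thus at most $Cm$.

In both cases, conclude with $\mathbb E\max_uY_u^2\le(\sum_u\mathbb EY_u^{2m})^{1/m}\le2\max_u\|Y_u\|_{L^r}^2$. ∎

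### A.3 Proof of Theorem 4.2

**The MRP.** Let $N=\lfloor S/4\rfloor-1\ge m$, $\ell=N^3$, and $\eta=1/\ell$. The states are $o,o',s,s'$ and two copies $\mathcal X,\mathcal Y$ of $[N]\times\{\pm1\}$. Draw $a,b\in\{\pm1\}^N$ uniformly. For $x=(i,\epsilon)$ and $y=(j,\epsilon')$, put $a(x)=\epsilon a_i$ and $b(y)=\epsilon'b_j$. A loop has four steps.

1. From $o$, move to $s$ or $s'$ with probability $\eta/2$ each, and otherwise to $o'$.
2. From $o'$, move uniformly to $\mathcal X$. From $s$, move uniformly to $\{a(x)=1\}$. From $s'$, move uniformly to $\{a(x)=-1\}$.
3. From $x$, move to $y$ with probability $(1+\theta a(x)b(y))/(2N)$.
4. At $y$, toss a coin with success probability $\eta$. Pay reward $1$ if it succeeds and $b(y)=1$. Return to $o$.

All other rewards are zero.

We have $v(y)=\eta\mathbb 1[b(y)=1]+\gamma v(o)$, so $\psi=\gamma^2\eta\theta$. Direct calculation gives
$$g(x)=\frac{\gamma a(x)}N,\qquad g(y)=\frac{\gamma^2\theta b(y)}N,\qquad g(o)=g(o')=0.$$
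Moreover $\sigma(s)=\sigma(s')=0$ and $\pi(x)=\pi(y)=1/(8N)$. For $\theta^2\le\eta$, it follows that
$$V=4\gamma^4\eta^2(1-\theta^2)+8\gamma^4\theta^2\eta(1-\eta)\in[3\gamma^4\eta^2,\,12\gamma^4\eta^2].\tag{3}$$
Also $\tau=O(1/\eta)$.

**Windows.** Call a loop *special* if it visits $s$ or $s'$, or if its coin succeeds. Call it *ordinary* otherwise. Let $\omega$ consist of $a$, $b$, and the routes in step 1 and coin outcomes of all $n=\lceil T/4\rceil$ loops.

Make each special loop a window. Cut each run of ordinary loops into as few windows of at most $\ell$ loops as possible. The expected number of windows is at most $6n/\ell$. Lemma A.1 applies with $\xi_t=a(x_t)b(y_t)$, and a special window has $F_i^2\le1$.

**An ordinary window.** Write $\xi_t=a^\top E_tb$, where $E_t=\epsilon_t\epsilon_t'e_{i_t}e_{j_t}^\top$. Under $\mathbb P_0$, the data in the window are independent of $(a,b)$. For entering and leaving memory states $u,u'$, define
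$$D(u,u')=\mathbb E_0\Big[\sum_tE_t\ \Big|\ u,u'\Big]\in\mathbb R^{N^2},\qquad\Sigma_u=\mathbb E_0[DD^\top\mid u].$$
These do not depend on $(a,b)$. Jensen's inequality gives $\Sigma_u\preceq(\ell/N^2)I$.

To bound the trace, let $w$ be a unit vector. The variable $\langle w,E_t\rangle$ is symmetric, is bounded by $1$, and has variance $N^{-2}$. Take $\lambda=\sqrt{m/N}\le1$, and let $p_*=\mathbb P_0(u'\mid u)$. Then
$$e^{\lambda\langle w,D\rangle}\le p_*^{-1}\,\mathbb E_0e^{\lambda\sum_t\langle w,E_t\rangle}\le p_*^{-1}e^{\ell\lambda^2/N^2}=p_*^{-1}e^m.$$
Hence $\|D\|\le(m+\log(1/p_*))/\lambda$. There are at most $2^m$ values of $u'$, so $\mathbb P_0(\log(1/p_*)>m+z\mid u)\le e^{-z}$. Therefore
$$\operatorname{tr}\Sigma_u\le Cm^2/\lambda^2=Cm\ell/N^2.$$
Whatever the dependence of the entering state on $(a,b)$, Lemma A.2 now gives
$$\mathbb E_0F_i^2\le\mathbb E\max_u(a\otimes b)^\top\Sigma_u(a\otimes b)\le Cm^2\ell/N^2.$$

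**Conclusion.** By Lemma A.1, the divergence is at most $Cn(\theta^2m^2/N^2+\theta^4N^9)$. Take $\theta=c_0N/(m\sqrt n)$ with $c_0$ small. Since $T\ge S^{13}$, the divergence is at most $1/8$, and the conditions $\theta\ell\le1/4$ and $\theta^2\le\eta$ hold.

Pinsker's inequality bounds the total variation by $1/4$. By (3), the squared gap between the targets is $\gamma^4\eta^2\theta^2\ge c(S/m)^2V/T$. ∎

### A.4 Proof of the factor $\sqrt{S/m}$ in Theorem 4.3

**The MRP.** Let $N=\lfloor S/4\rfloor$ and $\eta=1/N$. Use the states $o,o',s$ and $\mathcal Y=[N]\times\{\pm1\}$, with $b$ and the rewards as in A.3.

From $o$, move to $s$ with probability $\eta$ and otherwise to $o'$. From $o'$, move uniformly to $\mathcal Y$. From $s$, move to $y$ with probability $(1+\theta b(y))/(2N)$. From $y$, return to $o$.

Since $v(o)$ increases with $\theta$, the targets at $0$ and $\theta$ differ by at least $\gamma\eta\theta/2$.

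At $o,o',s$ we have $\sigma^2\le\eta^2$, $g\le H$, and $\pi\ge\eta/3$. On $\mathcal Y$ we have $\sigma^2\le\eta$, $g\le H/N$, and $\pi\ge c/N$. Hence $V\le C\eta$. For $\theta\le1/2$, the term of $s$ alone gives $V\ge c\eta$. Also $\tau=O(N)$.

**Windows.** Let $k=\lceil\sqrt{mN}\rceil$ and use windows of $\ell=kN$ loops. Let $\omega$ contain $b$, the routes from $o$, the coins, and the indices $j_t$ of all visited states $y_t=(j_t,\epsilon_t)$. Lemma A.1 applies with $\xi_t=\epsilon_tb_{j_t}$ for the loops through $s$.

Within a window, call an index *exposed* if some loop with that index has a successful coin. Call a loop through $s$ *clean* if its index is neither exposed nor shared with another loop through $s$.

The expected number of loops through $s$ that are not clean is at most $k(\eta+2k/N)\le Cm$. Under $\mathbb P_0$ the $\xi_t$ are independent signs given $\omega$, so these loops contribute at most $Cm$ to $\mathbb E_0F_i^2$.

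For the clean loops, let $D$ be the conditional mean of their sign vector $(\epsilon_t)$ given $(\omega,u,u')$. Let $\Gamma_u=\mathbb E_0[DD^\top\mid\omega,u]$, so that $\Gamma_u\preceq I$. The exponential-moment argument of A.3, applied to independent signs, gives $\|D\|^2\le2\log(1/p_*)$. Thus $\operatorname{tr}\Gamma_u\le2m$.

The matrices $\Gamma_u$ depend on $b$ only through exposed coordinates. They are therefore independent of the signs $b_{j_t}$ of the clean loops, which have distinct indices. Lemma A.2 bounds the clean contribution by $Cm$.

**Conclusion.** With $n=\lceil T/3\rceil$ loops, the divergence is at most $C(n/\ell)(\theta^2m+\theta^4\ell^4)$. Take $\theta^2=c_0\ell/(mn)$ with $c_0$ small. Since $\ell\le N^2$ and $T\ge S^{13}$, the divergence is at most $1/8$ and $\theta\ell\le1/4$. The squared gap is at least
$$c\eta^2\theta^2\ge c\,\frac km\cdot\frac VT\ge c\sqrt{\frac Sm}\cdot\frac VT.\qquad∎$$

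### A.5 Proof of Lemma 4.4

Write $\mathbb E_e$ for the average over a uniform pair $e$. Let $U_t^e$ be the transition matrix of the program at step $t\in\{0,\dots,\ell-1\}$ on input $e$. Set
$$U_t=\mathbb E_eU_t^e,\qquad W_t=\mathbb E_e\chi(e)U_t^e,\qquad U_{t:t'}=U_t\cdots U_{t'-1},$$
with $U_{t:t}=I$. Then $Q_\lambda=\prod_t(U_t-\lambda W_t)$. We will show that the coefficients of this polynomial decay geometrically.

A *weight* is a family of numbers $w_t(u)\ge0$ for $0\le t\le\ell$. It defines measures on time–state pairs,
$$\nu_{t,u}(t',u')=U_{t:t'}(u,u')\,w_{t'}(u')\qquad(t'\ge t).$$
Let $\|w\|$ be the largest total mass of these measures.

**Claim.** For every fixed weight $w$ there is a fixed weight $w'$ with $\|w'\|\le\|w\|/4$ and the following property. For each $t<\ell$ and $u$, with probability at least $1-2e^{-p}$ over $(A,B)$,
$$\sum_{t'>t}\sum_{u'}\big|(W_tU_{t+1:t'})(u,u')\big|\,w_{t'}(u')\le w_t'(u).\tag{4}$$

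**The claim implies the lemma.** Start from $w_t^{(0)}=\mathbb 1[t=\ell]$ and iterate the claim to obtain weights with $\|w^{(k)}\|\le4^{-k}$. All instances of (4) for $k\le\ell$ hold together, except with probability $2\ell^22^me^{-p}\le1/\ell$.

The coefficient of $(-\lambda)^k$ in $Q_\lambda$ is
$$\sum_{t_1<\dots<t_k}U_{0:t_1}\,(W_{t_1}U_{t_1+1:t_2})\cdots(W_{t_k}U_{t_k+1:\ell}).$$
Take entrywise absolute values of the bracketed factors and apply (4) from right to left. Row $u$ of the coefficient then has $\ell_1$ norm at most
$$\sum_{t_1,u_1}U_{0:t_1}(u,u_1)\,w_{t_1}^{(k)}(u_1)\le4^{-k}.$$
Hence $\|\partial_\lambda Q_\lambda(u,\cdot)\|_1\le\sum_kk4^{-k}<1$.

**Proof of the claim.** By scaling, assume $\|w\|=1$. Fix $(t,u)$, and put
$$\nu^e=\sum_{u_1}U_t^e(u,u_1)\,\nu_{t+1,u_1},\qquad\bar\nu=\mathbb E_e\nu^e.$$
These are subprobability measures that do not depend on $(A,B)$. The left side of (4) is $\|\mathbb E_e\chi(e)\nu^e\|_1$.

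*Step 1: an entropy budget.* Let $\mathrm{Ent}(\nu)=\sum_z\nu(z)\log(1/\nu(z))$. On subprobability measures with at most $(\ell+1)2^m$ atoms, this function is concave and takes values in $[0,p]$. Define
$$\mathcal I=\mathcal I_t(u)=\mathrm{Ent}(\bar\nu)-\mathbb E_e\mathrm{Ent}(\nu^e)\ge0,\qquad\mathcal I_\ell=0.$$
The measure $\nu_{t,u}$ is $\bar\nu$ with one new atom added. Together with concavity, this gives
$$\mathcal I_t(u)\le\mathrm{Ent}(\nu_{t,u})-\sum_{u_1}U_t(u,u_1)\,\mathrm{Ent}(\nu_{t+1,u_1}).$$
The right side telescopes along the chain $(U_t)$. Viewed as a weight, $\mathcal I$ therefore satisfies $\|\mathcal I\|\le p$.

*Step 2: splitting.* Let $\Phi(r)=r\log r-r+1$. Then $\mathcal I=\sum_z\bar\nu(z)\,\mathbb E_e\Phi(\nu^e(z)/\bar\nu(z))$, where sums run over the support of $\bar\nu$. Put
$$\phi_z(e)=\min\{\nu^e(z),2\bar\nu(z)\}-\bar\nu(z),\qquad h(e)=\sum_z\big(\nu^e(z)-2\bar\nu(z)\big)_+\in[0,1].$$
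The inequality $\Phi(r)\ge c[(\min\{r,2\}-1)^2+(r-2)_+]$ gives
$$\sum_z\frac{\mathbb E_e\phi_z^2}{\bar\nu(z)}+\mathbb E_eh\le C\mathcal I.\tag{5}$$
Since $\mathbb E_e\chi=0$, the left side of (4) is at most
$$\sum_z|\mathbb E_e\chi\phi_z|+\mathbb E_e|\chi|h.\tag{6}$$

*Step 3: the first term of (6).* The vector $f_A$ consists of independent centered blocks of Euclidean norm at most $\sqrt2$. Hoeffding's inequality gives $\|\langle y,f_A\rangle\|_{L^p}\le C\sqrt p\,\|y\|_2$ for every vector $y$, and likewise for $f_B$.

Apply this to $f_A$, and then to $f_B$ row by row using Minkowski's inequality. For every matrix $\phi$, we get $\|f_A^\top\phi f_B\|_{L^p}\le Cp\|\phi\|_F$. By Cauchy–Schwarz and (5), the first term of (6) has $L^p$ norm at most
$$\frac{Cp}d\sum_z(\mathbb E_e\phi_z^2)^{1/2}\le\frac{Cp\sqrt{\mathcal I}}d\le C\Big(\frac{\mathcal I}q+\frac{p^2q}{d^2}\Big).$$
By Markov's inequality, it obeys the same bound with a larger constant, except with probability $e^{-p}$.

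*Step 4: the second term of (6).* We have $|\chi|\le\mathbb 1_{A\times B}+1/(q-1)$. We show that, except with probability $e^{-p}$,
$$\sum_{e\in A\times B}h(e)\le\frac8q\sum_eh(e)+p^2q.\tag{7}$$

Suppose instead that the event $\mathcal E$ on which (7) fails has probability at least $e^{-p}$. Let $\alpha_x=\mathbb P(x\in A\mid\mathcal E)$. Relative entropy with respect to a product measure is superadditive, so $\sum_xq^{-1}\Phi(q\alpha_x)\le p$.

Since $\Phi(r)\ge r$ for $r\ge8$, the set $\mathcal X_0=\{x:\alpha_x>8/q\}$ satisfies $\sum_{x\in\mathcal X_0}\alpha_x\le p$ and $|\mathcal X_0|\le pq/8$. Define $\mathcal Y_0$ in the same way.

Given $\mathcal E$, each pair outside $\mathcal X_0\times\mathcal Y_0$ belongs to $A\times B$ with probability at most $8/q$. The pairs inside contribute at most $p|\mathcal Y_0|\le p^2q$ in expectation. So (7) holds in expectation given $\mathcal E$, a contradiction.

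By (5) and (7), the second term of (6) is also at most $C(\mathcal I/q+p^2q/d^2)$, except with probability $e^{-p}$.

*Step 5.* Inequality (4) thus holds with $w_t'(u)=C(\mathcal I_t(u)/q+p^2q/d^2)$ for $t<\ell$ and $w'_\ell=0$. By Step 1,
$$\|w'\|\le C\Big(\frac pq+\frac{\ell p^2q}{d^2}\Big)\le\frac14$$
when $C_1$ is large and $c_1$ is small. ∎

### A.6 Proof of the factor $S^2/(m+\log S)^5$ in Theorem 4.3

Let $p=m+7\log S+2$. We may assume that $S^2/p^5$ exceeds a large constant, since otherwise A.4 suffices. Set
$$q=\lceil C_1p\rceil,\quad N=\Big\lfloor\frac S{4q}\Big\rfloor,\quad d=Nq,\quad\ell=\Big\lfloor\frac{c_1d^2}{p^2q}\Big\rfloor,\quad\eta=S^{-4}.$$
Then $\ell\ge cS^2/p^3$ and $\ell^2\eta\le1/256$.

**The MRP.** Use $\mathcal X,\mathcal Y,A,B,\chi$ from Lemma 4.4, and a parameter $\rho\in[\eta,2\eta]$. A loop proceeds as follows.

1. From $o$, move to $s$ with probability $\eta$ and otherwise to $o'$.
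2. From $o'$, move uniformly to $\mathcal X$. From $s$, move uniformly to $A$.
3. From $x$, move to $y$ with probability $(1-(1-\rho)\chi(x,y))/d$.
4. At $y$, toss a coin with success probability $\eta$. Pay reward $1$ if it succeeds and $y\in B$.
5. Return to $o$ through a fixed path of $\lceil\log_{1/\gamma}(1/\eta)\rceil$ further states.

All other rewards are zero. Loops have length $L=O(\log S)$, there are at most $S$ states, and $\tau=O(L/\eta)$.

From $x\in A$, the probability of entering $B$ is $\rho/q$. Hence $v(s)=\gamma^2\eta\rho/q+\gamma^{L-1}v(o)$. After $o'$, the state $y$ is uniform for every $\rho$, so $v(o)$ is nondecreasing in $\rho$. Increasing $\rho$ by $\Delta$ therefore increases the target by at least $\gamma^2\eta\Delta/q$.

**The variance.** Starting from $s$, the return path discounts all later loops by a factor of at most $\eta$. The states with nonzero $\sigma^2$ satisfy the following bounds, up to constants.

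| States | Number | $g\lesssim$ | $\sigma^2\lesssim$ | $\pi\gtrsim$ | Contribution to $V$ |
|---|---|---|---|---|---|
| $A$ | $N$ | $1/N$ | $\eta^3/q$ | $1/(Ld)$ | $L\eta^3$ |
| $\mathcal X\setminus A$ | $\le d$ | $\eta/d$ | $\eta^2$ | $1/(Ld)$ | $L\eta^4$ |
| $B$ | $N$ | $\eta/d$ | $\eta$ | $1/(Ld)$ | $L\eta^3/q$ |
| $o,o'$ | $2$ | $\eta$ | $\eta^2$ | $1/L$ | $L\eta^4$ |

The state $s$ contributes nothing, because $v$ is constant on $A$. The bounds in the first row are tight up to constants. Thus $cL\eta^3\le V\le CL\eta^3$.

**Fisher information of a window.** Split the path into windows of $\ell$ loops, padding the last one. Call a loop ordinary if it avoids $s$ and its coin fails. On a window of ordinary loops, the estimator acts as a program of the kind in Lemma 4.4, with $\lambda=1-\rho$. Call the window *good* for $(A,B)$ if the conclusion of that lemma holds.

Let $\bar Q_\rho(u,\cdot)$ be the actual memory transition law over a good window. The window contains a non-ordinary loop with probability at most $2\ell\eta$, independently of $\rho$. For any fixed routes and coins, the derivative in $\rho$ has $\ell_1$ norm at most $2\ell$. Therefore
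$$\|\partial_\rho\bar Q_\rho(u,\cdot)\|_1\le1+4\ell^2\eta\le2.\tag{8}$$

Step 3 of a loop draws $y$ uniformly with probability $\rho$, and otherwise from a law free of $\rho$. Let $Z\sim\mathrm{Bin}(\ell,\rho)$ count the uniform draws. Put
$$\zeta=\frac{Z-\ell\rho}{\rho(1-\rho)},$$
and let $\bar\zeta$ be its conditional mean given the entering and leaving memory states.

The score of $\bar Q_\rho(u,\cdot)$ is $\bar\zeta$. Hence (8) says that $\mathbb E|\bar\zeta|\le2$, and the Fisher information is $\mathcal J=\mathbb E\bar\zeta^2=\mathbb E\bar\zeta\zeta$. Since $|\zeta|\le2\max\{Z,1\}/\rho$,
$$\mathbb E[\zeta^2;Z\ge2]\le8\rho^{-2}\,\mathbb EZ(Z-1)\le8\ell^2.$$
Splitting $\mathbb E\bar\zeta\zeta$ according to whether $Z\le1$ gives
$$\mathcal J\le\frac4\rho+\sqrt{8\ell^2\mathcal J}.$$
It follows that $\mathcal J\le8/\rho+8\ell^2\le C/\eta$, uniformly in $u$ and $\rho$.

For a window that is not good, we use $\mathcal J\le\mathbb E\zeta^2\le2\ell/\eta$.

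**Conclusion.** Each window is good with probability at least $1-1/\ell$. So for some fixed $(A,B)$, the sum of $\sup_{u,\rho}\mathcal J$ over all windows is at most $CT/(L\ell\eta)$.

The memory states at the window boundaries form a Markov chain. By the chain rule and data processing, the same sum bounds the Fisher information of the final state for every $\rho\in[\eta,2\eta]$.

By Cauchy–Schwarz, the $\ell_1$ norm of the derivative of a law is at most the square root of its Fisher information. Take $\Delta=c_0\sqrt{L\ell\eta/T}\le\eta$ with $c_0$ small. The laws of the final state at $\rho=\eta$ and $\rho=\eta+\Delta$ are then within $1/4$ in total variation. The squared gap between their targets is at least
$$\frac{\gamma^4\eta^2\Delta^2}{q^2}\ge c\,\frac\ell{q^2}\cdot\frac{L\eta^3}T\ge c\,\frac{S^2}{p^5}\cdot\frac VT.$$
Together with A.4, this proves Theorem 4.3. ∎
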